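\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\one}{\mathbbm{1}}

\begin{document}

\title{A Short Proof of Exact Message Passing for Two Interacting Spreading Processes on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two contagions on the same network may exclude each other, or one may change the susceptibility of its hosts to the other. The main result of Sun, Saad and Lokhov is that both scenarios can be solved exactly by message passing, for discrete-time susceptible--infected dynamics on a tree with independent initial statuses. In the collaborative scenario the cost is $O(|E|T^2)$ for $|E|$ edges and $T$ time steps. We give a short, self-contained proof from one elementary coupling, for arbitrary edge-dependent transmission probabilities that are constant in time. In the competitive scenario we recover their equations and, for bounded degree, evaluate them in time linear in $T$. Their collaborative equations omit a feedback effect and fail on a chain of three nodes. We therefore prove that part of the result with different equations: five recursions and their mirror images, which are exact on trees and have the stated cost.
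\end{abstract}

\maketitle

\section{Introduction}

Diseases, opinions and products seldom have a network to themselves. A customer who has chosen one of two rival products is lost to the other, which is an example of competition. A patient weakened by one pathogen may catch a second more easily, which is an example of collaboration and can lead to abrupt outbreaks~\cite{Cai}. In either case, forecasting means computing the probability that a given node has a given status at a given time.

For a single epidemic on a tree, this problem is solved by \emph{Dynamic Message Passing} (DMP)~\cite{KN,LMOZ}. The branches around a node are independent for as long as it remains susceptible, a property that also underlies recent tensor-network methods~\cite{Ye}. General dynamics can be treated by \emph{Dynamic Belief Propagation} (DBP), whose messages depend on the trajectories of both ends of an edge~\cite{KM,LMZ}. For the models with $M$ non-trivial irreversible transitions studied in~\cite{LMZ}, this leads to a cost of order $T^{2M-1}$ in the time horizon $T$. Trajectory messages can also be compressed approximately~\cite{Crotti}.

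Two interacting processes are harder, because a node that has caught one of them already influences its neighbors while it is still waiting for the other. Min and Castellano~\cite{Min} study the final state of a model in which transmission depends on the status of the sender rather than of the receiver. Li and Saad~\cite{Li} treat two processes of which only one influences the other, and Khan \emph{et al.}~\cite{Khan} treat interacting independent cascades. The closest work is that of Sun, Saad and Lokhov~\cite{SSL}. Their main result is an exact message-passing description on trees of two susceptible--infected (SI) processes. Its cost is $O(|E|T^2)$ under collaboration, and of order $T^{2c}$ per node under competition, where $c$ is the maximum degree. The collaborative derivation passes through DBP, a six-term transition kernel, a ten-case formula for trajectories and fourteen families of auxiliary messages.

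\emph{Our contribution is a short proof of this result for the same two models, with the same freedom in the parameters and in the independent initial statuses, and with no loss in complexity.} The proof does not use DBP. Its main observation is that one only needs the probability that a node is still \emph{free} of $B$. If neither end of an edge has $B$, only $A$ can cross it, and the edge contributes two geometric factors. This closes the equations with two families of messages and their mirror images.

One qualification is necessary. The collaborative equations written in~\cite{SSL} are not exact on all trees, as we show by an example. What we prove is that exact DMP equations of the stated cost exist, and we give them explicitly. The competitive equations of~\cite{SSL} are recovered as they stand.

Several ingredients are borrowed. The coupling is the dynamic cavity argument of Kanoria and Montanari~\cite{KM}, in the form given by Kanoria and Tamuz (Theorem~4.2 of~\cite{KT}); we include its proof. Writing an activation probability as a difference of two products is standard~\cite{Altarelli,LMZ,SSL}. Updating the probability of no transmission through the probability that the sender is uninfected follows Miller's treatment of a single epidemic~\cite{Miller}. The closed system of Sec.~\ref{sec:coll} is, to our knowledge, new.

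Section~\ref{sec:model} defines the models and states the equations and the theorem. Section~\ref{sec:chain} compares the equations with those of~\cite{SSL} on a chain, and Sec.~\ref{sec:summary} concludes. The complete proof is in Appendices~\ref{app:clamp}--\ref{app:coll}.

\section{Model and Dynamic Message-Passing Equations}
\label{sec:model}

Two processes $A$ and $B$ spread on a finite connected graph $G=(V,E)$ with at least one edge, and $\partial i$ is the set of neighbors of $i$. At time $t=0,1,\dots$, node $i$ has status $\sigma_i(t)\in\{S,A,B,AB\}$, which lists the processes it carries. There is no recovery. The first times at which $i$ carries $A$ and $B$ are $\tau_i^A$ and $\tau_i^B$, possibly infinite. \emph{Step} $n$ is the parallel update from time $n-1$ to time $n$.

The initial statuses are independent, with arbitrary node-dependent laws. As in~\cite{SSL}, we write $P_A^i(t)=\Pr[\tau_i^A\le t]$ and $P_B^i(t)=\Pr[\tau_i^B\le t]$, while $P_S^i(t)$ and $P_{AB}^i(t)$ are the probabilities of the statuses $S$ and $AB$. The probabilities of starting with $A$ alone and with $B$ alone are $P^i_{A^*}(0)$ and $P^i_{B^*}(0)$. We use $\bar\alpha=1-\alpha$, $x_+=\max(x,0)$ and $0^0=1$.

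\subsection{From Clamped Nodes to Dynamic Message Passing}

Both models will be driven by the initial statuses and by independent uniform variables on $[0,1)$, attached to nodes or edges and drawn afresh at each step. The \emph{proposal} for a node at time $0$ is its randomly drawn initial status. Its proposal at time $n\ge1$ is the output of its update rule, applied to the statuses at time $n-1$ and the variables of step $n$.

A \emph{free} node adopts its proposals. A \emph{clamped} node ignores them and follows a prescribed trajectory, through which it acts on its neighbors as usual. In the true dynamics every node is free. On a tree, a message $i\to j$ will be a probability in a run where $j$ alone is clamped.

\subsection{Mutually Exclusive Competitive Processes}
\label{sec:comp}

Here $AB$ is forbidden and the statuses $A$ and $B$ are permanent. A susceptible node $i$ whose neighbors have statuses $\mathbf y=(y_k)_{k\in\partial i}$ uses its own uniform variable to choose its next status $X$ with probability $q_X^i(\mathbf y)$, where
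\begin{equation}
(q_S^i,\,q_A^i,\,q_B^i)=\frac{(\bar w_A\bar w_B,\ w_A\bar w_B,\ \bar w_Aw_B)}{1-w_Aw_B},
\qquad
w_X=1-\prod_{k\in\partial i}\bigl(1-\alpha^X_{ki}\one[y_k=X]\bigr).
\end{equation}
If $w_A=w_B=1$, any fixed convention may be used.

For $t\ge1$ and $X\in\{S,A,B\}$, let $\mu_X^i(t)=\Pr[\sigma_i(t-1)=S,\ \sigma_i(t)=X]$, and let $\mu_X^i(0)=P_X^i(0)$. Then $P_S^i(t)=\mu_S^i(t)$, and $P_X^i(t)=\sum_{n\le t}\mu_X^i(n)$ for $X=A,B$. Define $\mu_X^{i\to j}$ in the same way with $j$ clamped to $S$. In that run, the law $m_t^{i\to j}$ of the trajectory of $i$ up to time $t$ gives weight $\mu_X^{i\to j}(n)$ to activation by $X$ at time $n\le t$, and weight $\mu_S^{i\to j}(t)$ to no activation.

The equations are
\begin{equation}
\mu_X^i(t)=P_S^i(0)\sum_{\mathbf x}\ q_X^i\bigl(\mathbf x(t-1)\bigr)\prod_{n=0}^{t-2}q_S^i\bigl(\mathbf x(n)\bigr)\prod_{k\in\partial i}m_{t-1}^{k\to i}(x_k),
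\label{eq:comp}
\end{equation}
where $\mathbf x=(x_k)_{k\in\partial i}$ runs over the trajectories of the neighbors up to time $t-1$. The equation for $\mu_X^{i\to j}(t)$ is the same, with $x_j\equiv S$ and the factor $k=j$ omitted. Up to notation, these are the equations of Appendix~B of~\cite{SSL}.

\subsection{Collaborative Processes}
\label{sec:coll}

Each directed edge $i\to j$ has two uniform variables per step, one for each process. If $i$ carries $A$ at time $n-1$, it uses the first to send an \emph{$A$-signal} to $j$ at step $n$. The signal is sent with probability $\alpha_{ij}^{AB}$ if $j$ carries $B$ at time $n-1$, and with probability $\alpha_{ij}^{A}$ otherwise. The $B$-signals are defined symmetrically, with probabilities $\alpha_{ij}^{BA}$ and $\alpha_{ij}^{B}$. The update rule adds to the status of a node every process whose signal it receives. This is the collaborative model of~\cite{SSL}. No ordering of the four probabilities is assumed.

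Let $A_s$ be the trajectory that equals $S$ before time $s$ and $A$ from time $s$ on. Call a directed edge \emph{$(r,t)$-silent} if it transmits no $A$-signal at steps $\le r$ and no $B$-signal at steps $\le t$. For $0\le s\le t$ and $r\in\{s-1,s\}$, clamp $j$ to $A_s$ and define
\begin{align}
\theta_A^{i\to j}(r,s,t)&=\Pr[\,i\to j\text{ is $(r,t)$-silent}\,],\\
\psi_A^{i\to j}(r,s,t)&=\Pr[\,i\to j\text{ is $(r,t)$-silent and }\tau_i^B>t\,].
\end{align}
There are only $2t+2$ pairs $(r,s)$ at time $t$. Every definition and equation has a mirror image, obtained by exchanging the letters $A$ and $B$, which we do not write out.

The DMP equations start from $\theta_A^{i\to j}(r,0,0)=1$. With $u=\bar\alpha_{ji}^A$ and $v=\bar\alpha_{ij}^A$, they read
\begin{align}
\Pi_A^{i\to j}(r,s,t)&=\Bigl(P_S^i(0)+\one[r=-1]\,P_{A^*}^i(0)\Bigr)\prod_{k\in\partial i\setminus j}\theta_A^{k\to i}(r,s,t),
\label{eq:Pi}\\
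\psi_A(r,s,t)&=u^{t-s}\,\Pi_A(t,t,t)\nonumber\\
&\quad+\sum_{n=0}^{t}v^{(r-n)_+}\Bigl[u^{(n-1-s)_+}\,\Pi_A(n-1,n,t)-u^{(n-s)_+}\,\Pi_A(n,n,t)\Bigr],
\label{eq:psi}\\
\theta_A(r,s,t+1)&=\bar\alpha^{BA}\,\theta_A(r,s,t)+\alpha^{BA}\,\psi_A(r,s,t)\qquad(s\le t),
\label{eq:th1}\\
\theta_A(t,t+1,t+1)&=\bar\alpha^{B}\,\theta_A(t,t,t)+\alpha^{B}\,\psi_A(t,t,t),
\label{eq:th2}\\
\theta_A(t+1,t+1,t+1)&=\bigl[\bar\alpha^A\bar\alpha^B\,\theta_A+\bar\alpha^A\alpha^B\,\psi_A+\alpha^A\bar\alpha^B\,\psi_B+\alpha^A\alpha^B\,\Pi_A\bigr](t,t,t).
\label{eq:th3}
\end{align}
In \eqref{eq:psi}--\eqref{eq:th3}, every message has the superscript $i\to j$ and every $\alpha$ has the subscript $ij$. Read in order, the equations turn the values of $\theta$ at time $t$ into those at time $t+1$.

Let $\Pi_A^i$ be given by \eqref{eq:Pi} with the product over all of $\partial i$, and let $M_A^i(s,t)=\Pr[\tau_i^A=s,\ \tau_i^B>t]$ for $s\le t$. The marginals are obtained from
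\begin{equation}
P_S^i(t)=\Pi_A^i(t,t,t),\qquad M_A^i(s,t)=\Pi_A^i(s-1,s,t)-\Pi_A^i(s,s,t).
\label{eq:marg}
\end{equation}
Everything else follows by additivity of probability:
\begin{equation}
\begin{aligned}
P_B^i(t)&=1-P_S^i(t)-\textstyle\sum_{s\le t}M_A^i(s,t),\\
P_{AB}^i(t)&=P_A^i(t)+P_B^i(t)+P_S^i(t)-1,\\
\Pr[\tau_i^A=s,\ \tau_i^B=t]&=M_A^i(s,t-1)-M_A^i(s,t)\qquad(s<t),\\
\Pr[\tau_i^A=\tau_i^B=t]&=P_S^i(t-1)-P_S^i(t)-M_A^i(t,t)-M_B^i(t,t)\qquad(t\ge1).
\end{aligned}
\label{eq:rest}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $G$ be a finite tree of maximum degree $c\ge1$, and let $T\ge1$. Suppose that the initial statuses are independent, and that the transmission probabilities are arbitrary numbers in $[0,1]$ which may depend on the directed edge but not on time. Then the status probabilities of all nodes at all times $t\le T$, and the law of each node's trajectory up to time $T$, are given exactly
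\begin{enumerate}
\item[(i)] by \eqref{eq:comp} for competitive processes, in $O(c\,3^c|E|T)$ arithmetic operations;
\item[(ii)] by \eqref{eq:Pi}--\eqref{eq:rest} for collaborative processes, in $O(|E|T^2)$ arithmetic operations, with a constant independent of the degrees.
\end{enumerate}
\end{theorem}

The recursions can be run on any graph at the same cost. Information moves by at most one edge per step, both in the recursions and in the dynamics. The output for node $i$ at time $t$ is therefore exact whenever the nodes within distance $t$ of $i$ induce a tree.

\section{Inference on a Chain of Three Nodes}
\label{sec:chain}

The messages of Sec.~\ref{sec:coll} retain the activation time $s$ of the receiver. In contrast, Fact~2 of~\cite{SSL} asserts that the receiver may be held susceptible at all times. This is legitimate under competition, where a node changes status only once, but not under collaboration.

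Take the chain $1$--$2$--$3$ with initial statuses $(A,S,B)$, and put $a=\alpha_{12}^A$, $b=\alpha_{32}^B$ and $g=\alpha_{32}^{BA}=\alpha_{21}^{BA}$. Node $2$ catches $B$ at time $1$ with probability $b$, and at time $2$ with probability $\bar b(\bar ab+ag)$. It then has two attempts or one, respectively, to pass $B$ to node $1$ by time $3$. Hence
\begin{equation}
P_B^1(3)=b\,(1-\bar g^{2})+g\,\bar b\,b+a\,g\,\bar b\,(g-b).
\label{eq:chain}
\end{equation}
The last term describes feedback: node $1$ gives $A$ to node $2$, and so changes the chance that $B$ comes back.

The scheme of~\cite{SSL} computes $P_B^1(3)$ from messages $3\to2$ and $2\to1$ that do not involve $a$, so it misses this term. For $a=g=1$ and $b=0$, a case discussed in Sec.~III of~\cite{SSL}, node $2$ is never activated when node $1$ is held susceptible. That scheme then gives $P_B^1(3)=0$, whereas the true value is $1$.

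In our equations the feedback is carried by the factors $u$. On this chain $\Pi_A^{2\to1}(r,s,t)=\bar b^{\,s}\bar g^{\,t-s}$, and \eqref{eq:psi} gives
\begin{equation}
\psi_A^{2\to1}(-1,0,t)=1,\quad \bar b,\quad \bar b\,(\bar a\bar b+a\bar g)\qquad\text{for }t=0,1,2.
\end{equation}
Three applications of \eqref{eq:th1} give
\begin{equation}
1-P_B^1(3)=\theta_A^{2\to1}(-1,0,3)=\bar g\,(1-gb)+g\,\bar b\,(\bar a\bar b+a\bar g),
\end{equation}
in agreement with \eqref{eq:chain}.

\section{Summary and future work}
\label{sec:summary}

For two SI processes on a tree with independent initial statuses, exact message passing follows from clamping one node, or the two ends of one edge. Under collaboration a message has to remember when its receiver was first activated, but the second activation time never has to be tracked. The cost remains $O(|E|T^2)$.

We have not addressed the approximate equations or the optimization method of~\cite{SSL}, which are assessed numerically there. Since \eqref{eq:Pi}--\eqref{eq:th3} are polynomial and contain no division, it would be natural to try them as the dynamical constraints in that method.

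\appendix

\section{The Clamping Argument}
\label{app:clamp}

On a tree, the \emph{branch} at $i$ through a neighbor $k$ is the component of $G-i$ containing $k$, together with both directions of the edge $ik$.

\begin{fact}[Clamping]
\label{fact:clamp}
In either model, consider a run in which $i$ is free, while other nodes may be clamped. Consider a second run, with the same random variables, in which $i$ is in addition clamped to a trajectory $x$.
\begin{enumerate}
\item[(a)] Node $i$ follows $x$ up to time $t$ in the first run if and only if its proposals in the second run are $x(0),\dots,x(t)$. In that case the two runs have the same statuses and signals up to time $t$.
\item[(b)] On a tree, the branches at $i$ in the second run are independent of each other and of the random variables of node $i$. No branch is affected by clamps inside the other branches.
\end{enumerate}
\end{fact}

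\begin{proof}
(a) The runs have the same proposals at time $0$. If their statuses agree at time $n-1$, they have the same signals and proposals at step $n$. They therefore agree until the first time at which their common proposal for $i$ differs from $x$. Both conditions say that this has not happened by time $t$.

(b) The history of a branch is determined by $x$, the clamps in that branch, and the random variables of its nodes and edges. These sets of variables are disjoint, and none contains those of node $i$.
\end{proof}

From now on $G$ is a tree. We show that the probabilities defined in Sec.~\ref{sec:model} satisfy the stated equations. The equations are explicit recursions in time with the correct initial values, so this proves exactness.

\section{Exact Equations for Mutually Exclusive Competitive Processes}
\label{app:comp}

Apply Fact~\ref{fact:clamp} to the trajectory that equals $S$ up to time $t-1$ and $X$ at time $t$. With $i$ clamped, the trajectories of its neighbors up to time $t-1$ are independent, with laws $m_{t-1}^{k\to i}$. Given that they equal $\mathbf x$, the proposals for $i$ match the clamp with probability
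\begin{equation*}
P_S^i(0)\;q_X^i(\mathbf x(t-1))\prod_{n=0}^{t-2}q_S^i(\mathbf x(n)).
\end{equation*}
Summing over $\mathbf x$ gives \eqref{eq:comp}. The same argument with $j$ clamped to $S$ gives the equation for $\mu_X^{i\to j}$.

To evaluate the sum, let $K_n^{k}$ be the transition matrix on $\{S,A,B\}$ in which $A$ and $B$ are absorbing and $K_n^k(S,X)=\mu_X^{k\to i}(n)/\mu_S^{k\to i}(n-1)$. If the denominator vanishes, make $S$ absorbing too. By telescoping, $m_t^{k\to i}$ is the law of the Markov chain with these matrices. Thus \eqref{eq:comp} becomes
\begin{equation}
\mu_X^i(t)=\sum_{\mathbf y}\rho_{t-1}(\mathbf y)\,q_X^i(\mathbf y),
\qquad
\rho_t(\mathbf z)=\sum_{\mathbf y}\rho_{t-1}(\mathbf y)\,q_S^i(\mathbf y)\prod_{k\in\partial i}K_t^k(y_k,z_k),
\end{equation}
where $\mathbf y,\mathbf z\in\{S,A,B\}^{\partial i}$ and $\rho_0(\mathbf y)=P_S^i(0)\prod_kP^k_{y_k}(0)$. The messages are treated in the same way, with $y_j=S$ fixed. Applying the matrices one coordinate at a time costs $O(c\,3^c)$ per step for each node or directed edge. This proves Theorem~\ref{thm:main}(i). \qed

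\section{Exact DMP Equations for Collaborative Processes}
\label{app:coll}

\subsection{Computation of the Marginals}

Regard the processes in the randomly drawn initial status of a node as signals that it receives from outside at step $0$. A free node then carries a process exactly from the first signal of that process onward.

Let $H(r,s,t)$ be the event that, when $i$ is clamped to $A_s$, it receives no $A$-signal at steps $\le r$ and no $B$-signal at steps $\le t$. Note that $H(s,s,t)\subseteq H(s-1,s,t)$. Whether or not other nodes are clamped, Fact~\ref{fact:clamp}(a) gives, for free $i$,
\begin{equation}
\{\sigma_i(t)=S\}=H(t,t,t),\qquad
\{\tau_i^A=s,\ \tau_i^B>t\}=H(s-1,s,t)\setminus H(s,s,t).
\label{eq:events}
\end{equation}
For the first identity we used that signals up to step $t$ depend on the clamp only before time $t$, where $A_t$ equals $S$.

The event $H(r,s,t)$ requires every edge $k\to i$ to be $(r,t)$-silent. It also requires the drawn initial status to be $S$, with $A$ allowed as well when $r=-1$. If no other node is clamped, its probability is $\Pi_A^i(r,s,t)$ by Fact~\ref{fact:clamp}(b). This proves \eqref{eq:marg}.

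\subsection{Update Equations for Dynamic Messages}

\emph{Equation \eqref{eq:psi}.} Clamp $j$ to $A_s$. The event $\tau_i^B>t$ is the disjoint union of $\{\sigma_i(t)=S\}$ and the events $\{\tau_i^A=n,\ \tau_i^B>t\}$ for $0\le n\le t$. Rewrite these by \eqref{eq:events}. By Fact~\ref{fact:clamp}(a), on each of them the signals on $i\to j$ up to step $t$ may also be read in the run with $i$ clamped.

So let $i$ be clamped to $A_n$ as well, and let $r'\in\{n-1,n\}$. Neither end of the edge $ij$ carries $B$, so no $B$-signal crosses it. Up to step $r'$, node $j$ makes $(r'-s)_+$ attempts to send $A$ to $i$, each failing with probability $u$. Up to step $r$, node $i$ makes $(r-n)_+$ attempts to send $A$ to $j$, each failing with probability $v$. These attempts are independent of one another, of the other branches at $i$, and of the initial draw at $i$. Hence
\begin{equation}
\Pr\bigl[H(r',n,t)\text{ and $i\to j$ is $(r,t)$-silent}\bigr]=u^{(r'-s)_+}\,v^{(r-n)_+}\,\Pi_A^{i\to j}(r',n,t).
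\label{eq:key}
\end{equation}
The choice $r'=n=t$ gives the first term of \eqref{eq:psi}. The difference between $r'=n-1$ and $r'=n$ gives the $n$th term of the sum.

\emph{Equations \eqref{eq:th1}--\eqref{eq:th3}.} Let $i$ be free, and condition on the history up to time $t$. If $j$ is clamped to $A_s$ with $s\le t$, the probability that $i$ sends it no $B$-signal at step $t+1$ is $\bar\alpha^{BA}+\alpha^{BA}\one[\tau_i^B>t]$. Multiplying by the indicator that $i\to j$ is $(r,t)$-silent and averaging gives \eqref{eq:th1}.

If $j$ is clamped to $A_{t+1}$, it is susceptible at time $t$. The absence of a $B$-signal and the absence of an $A$-signal at step $t+1$ are then conditionally independent, with probabilities
\begin{equation}
\bar\alpha^B+\alpha^B\one[\tau_i^B>t]\qquad\text{and}\qquad\bar\alpha^A+\alpha^A\one[\tau_i^A>t].
\label{eq:factors}
\end{equation}
Up to time $t$, the clamps $A_{t+1}$, $A_t$ and $B_t$ produce the same signals and the same statuses of the free nodes. Consequently, the event that $i\to j$ is $(t,t)$-silent has probability $\theta_A(t,t,t)$. Its intersections with $\{\tau_i^B>t\}$ and with $\{\tau_i^A>t\}$ have probabilities $\psi_A(t,t,t)$ and $\psi_B(t,t,t)$. Its intersection with both has probability $\Pi_A(t,t,t)$, by \eqref{eq:key} with all times equal to $t$. Integrating the first factor in \eqref{eq:factors} over this event gives \eqref{eq:th2}, and integrating the product of both factors gives \eqref{eq:th3}.

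\subsection{Computational Complexity}

Fix $t$. For each of the $2t+2$ pairs $(r,s)$, all the products \eqref{eq:Pi} at node $i$, and $\Pi_A^i$, are obtained in $O(|\partial i|)$ operations from prefix and suffix products over a list of its neighbors.

For a directed edge, abbreviate $f_n=\Pi_A(n-1,n,t)$ and $h_n=\Pi_A(n,n,t)$. In \eqref{eq:psi}, separate the terms $n<s$, the term $n=s$, and the remaining terms. This gives
\begin{equation}
\psi_A(r,s,t)=v^{\,r-s+1}L_s+(f_s-h_s)+R_s,
\end{equation}
where
\begin{equation}
L_s=\sum_{n=0}^{s-1}v^{s-1-n}(f_n-h_n),\qquad
R_s=u^{t-s}h_t+\sum_{n=s+1}^{t}u^{n-1-s}(f_n-uh_n).
\end{equation}
Horner's rule computes these for all $s$ in $O(t+1)$ operations:
\begin{equation}
L_0=0,\quad L_{s+1}=vL_s+f_s-h_s;\qquad R_t=h_t,\quad R_{s-1}=uR_s+f_s-uh_s.
\end{equation}
Equations \eqref{eq:th1}--\eqref{eq:rest} also cost $O(t+1)$ per directed edge or node. Summing over $t\le T$ gives $O(|E|T^2)$, which proves Theorem~\ref{thm:main}(ii). \qed

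\end{document}
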